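# Optimal Convex Reinsurance under Value-at-Risk and a Profitability Constraint: A Proof by Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

Tan and Weng (2012) determined the reinsurance treaty that minimizes an insurer's value-at-risk subject to a floor on its expected profit. In their model the premium follows the expectation principle and ceded loss functions are increasing and convex. The loss has a finite mean and a continuous, strictly increasing distribution function on $(0,\infty)$, with a possible atom at zero. This paper gives a short, self-contained proof of their seven-case solution under the same assumptions. Jensen's inequality, applied to the upper tail of the loss, yields a lower bound valid for every feasible treaty. In each case the stated treaty attains the bound for a suitable tail probability. The proof needs no integral representation, no approximation, no reduction to a parametric family and no differentiation.

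**Keywords:** value-at-risk (VaR); optimal reinsurance; expectation premium principle; Jensen's inequality; expected shortfall

## Introduction

Value-at-risk (VaR) is a standard basis for setting capital, and reinsurance is one of an insurer's main tools for reducing it. Reinsurance also costs more than the claims it is expected to pay. The design of a treaty must therefore weigh risk against profit.

Cai and Tan (2007) found the stop-loss retention that minimizes VaR, and Cai *et al.* (2008) extended the analysis to all increasing convex ceded loss functions. Tan and Weng (2012) added a lower bound on expected profit. They showed that, under the expectation premium principle, the optimum over this class is a stop-loss treaty, a quota-share treaty, a combination of the two, or no reinsurance. Their proof represents treaties by measures, solves a sequence of $2n$-dimensional problems by repeatedly partitioning the feasible set, and passes to the limit.

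Simpler arguments are known for the problem without the profit constraint; see Cheung (2010) and Chi and Tan (2011). Cheung's geometric idea is to replace a convex treaty by the positive part of its supporting line at the VaR of the loss. This does not raise the expected ceded loss, so it also applies under the constraint, and it gives the shortest route to the Tan–Weng theorem that we can assemble from earlier work. It leaves a constrained minimization over a share and a retention, which must then be solved. Constraints have also been handled by multiplier methods. For example, Huang and Yin (2018) treat convex treaties through finite sums of stop-loss functions, and Lo (2017) uses a Neyman–Pearson argument for the larger class of increasing 1-Lipschitz treaties.

The proof given here removes both the reduction to two parameters and the minimization over them. We establish one inequality, Lemma 2, for all increasing convex treaties, and then check that the stated treaties give equality. The theorem is Tan and Weng's, and the tools are familiar. Certifying optimality by a matching bound is ordinary weak duality. Jensen's inequality for tail averages is used in the study of the level at which VaR equals expected shortfall; see Li and Wang (2023) and Barczy *et al.* (2022, proof of Theorem 2.4). Our contribution is the observation that this inequality supplies an exact bound in all seven cases, which we have not found in the literature.

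The next section specifies the model, and the one after it derives the bound. We then state the optimal solutions, with remarks and two examples, and conclude. Appendix A checks the seven cases, and Appendix B proves two elementary lemmas.

## Optimal reinsurance model

Let $X\ge0$ be the insurer's loss, with $0<E[X]<\infty$ and survival function $S_X(x)=\Pr\{X>x\}$. Its distribution function is continuous and strictly increasing on $(0,\infty)$ and may jump at $0$. For a random variable $Z$, let
$$\mathrm{VaR}_\alpha(Z)=\inf\{z:\Pr\{Z>z\}\le\alpha\}.$$
As in Tan and Weng (2012), we fix $0<\alpha<S_X(0)$.

Let $\mathcal F$ be the class of increasing convex functions $f$ on $[0,\infty)$ with $0\le f(x)\le x$. Here "increasing" is meant in the weak sense. Under the treaty $f$, the insurer cedes $f(X)$ and pays the premium $(1+\theta)E[f(X)]$, where $\theta>0$. Its total cost is
$$T_f(X)=X-f(X)+(1+\theta)E[f(X)].$$

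If the insurer collects $\pi$ from its policyholders, its net risk is $T_f(X)-\pi$, whose VaR is $\mathrm{VaR}_\alpha(T_f(X))-\pi$. Its expected profit is at least $P$ exactly when $E[f(X)]\le B$, where $B=(\pi-P-E[X])/\theta$. The model is therefore
$$\min_{f\in\mathcal F}\ \mathrm{VaR}_\alpha(T_f(X))\quad\text{subject to}\quad E[f(X)]\le B.\tag{1}$$
We assume $B\ge0$, since otherwise no treaty is feasible.

For $0<p<1$ and $d\ge0$, write
$$\rho=\frac1{1+\theta},\qquad \delta_p=\mathrm{VaR}_p(X),\qquad \psi(d)=E[(X-d)_+]=\int_d^\infty S_X(x)\,dx.$$
The functions $S_X$ and $\psi$ are positive, continuous and strictly decreasing on $[0,\infty)$. Thus $S_X(\delta_p)=p$ if $p\le S_X(0)$, and $\delta_p=0$ if $p\ge S_X(0)$. Also $\delta_\alpha>0$.

Tan and Weng also state their result for the linear programme
$$\min_{\mu}\ \delta_\alpha-\int\big[(\delta_\alpha-t)_+-(1+\theta)\psi(t)\big]\,d\mu(t)\quad\text{subject to}\quad\int\psi\,d\mu\le B.\tag{2}$$
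Here $\mu$ ranges over the positive $\sigma$-finite Borel measures on $[0,\infty)$ for which $f_\mu(x):=\int(x-t)_+\,d\mu(t)\le x$ for all $x\ge0$. We include the point $0$ so that quota-share treaties are represented.

## Reformulation by a lower bound

We begin with the usual expression for the objective (Cai *et al.*, 2008; Dhaene *et al.*, 2002). For completeness it is proved in Appendix B.

**Lemma 1** *For $f\in\mathcal F$, the retained loss $x-f(x)$ is increasing in $x$, and*
$$\mathrm{VaR}_\alpha(T_f(X))=\delta_\alpha-f(\delta_\alpha)+\frac{E[f(X)]}{\rho}.\tag{3}$$

For $0<p\le\rho$, define
$$m(p)=\delta_p+\frac{\psi(\delta_p)}p,\qquad L(p)=\min\{\delta_\alpha,m(p)\}-\Big(\frac1p-\frac1\rho\Big)B.\tag{4}$$
The quantity $m(p)$ is the expected shortfall of $X$, that is, its mean over the worst fraction $p$ of outcomes (Rockafellar and Uryasev, 2002).

**Lemma 2** *If $f$ is feasible for (1) and $0<p\le\rho$, then $\mathrm{VaR}_\alpha(T_f(X))\ge L(p)$.*

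**Proof** Let $Y\ge0$ have the distribution given by
$$\Pr\{Y\in A\}=\frac1p\Pr\{X\in A,\ X>\delta_p\}\qquad\text{for Borel }A\subset(0,\infty),$$
with the remaining mass $1-S_X(\delta_p)/p\ge0$ placed at $0$. Since $S_X(\delta_p)=p$ unless $\delta_p=0$,
$$E[Y]=\frac{\psi(\delta_p)+\delta_pS_X(\delta_p)}p=m(p).$$
As $f\ge0$ and $f(0)=0$, Jensen's inequality gives
$$f(m(p))\le E[f(Y)]\le\frac{E[f(X)]}p.$$
Put $z=\min\{\delta_\alpha,m(p)\}$. Both $x-f(x)$ and $f(x)$ are increasing, so
$$\delta_\alpha-f(\delta_\alpha)\ \ge\ z-f(z)\ \ge\ z-f(m(p))\ \ge\ z-\frac{E[f(X)]}p.$$
Add $E[f(X)]/\rho$ to both ends, and use (3), $p\le\rho$ and $E[f(X)]\le B$. $\square$

To solve (1), it is now enough to exhibit a feasible treaty whose VaR equals $L(p)$ for some $p$.

## Optimal solutions and examples

Following Tan and Weng, define
$$\beta(d)=\frac B{\psi(d)},\qquad \kappa(d)=d+\frac{\psi(d)}\rho-\delta_\alpha,\qquad \lambda(d)=\psi(d)+S_X(d)(d-\delta_\alpha).$$
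Let $d_o$ solve $\lambda(d_o)=0$, and let $d_B$ solve $\psi(d_B)=B$. The proof shows that each exists and is unique wherever it is used. Let $\mathcal X(d,\cdot)$ denote the Dirac measure at $d$.

**Theorem 1** (Tan and Weng, 2012) *Let $X$ be as in the model above, and let $\theta>0$, $0<\alpha<S_X(0)$ and $B\ge0$. In each case of Table 1,*
$$f^*(x)=c^*(x-d^*)_+\qquad\text{and}\qquad\mu^*=c^*\mathcal X(d^*,\cdot)$$
*solve (1) and (2), respectively, and both problems have minimum value $\mathrm{VaR}^*_\alpha$.*

**Table 1** Optimal treaties and minimal VaR

| Case | Conditions | $c^*$ | $d^*$ | $\mathrm{VaR}^*_\alpha$ |
|---|---|---|---|---|
| (i) | $\alpha\ge\rho$ | $0$ | any | $\delta_\alpha$ |
| (ii) | $\alpha<\rho,\ \kappa(\delta_\rho)>0$ | $0$ | any | $\delta_\alpha$ |
| (iii) | $\alpha<\rho,\ \kappa(\delta_\rho)=0$ | any in $[0,\min\{\beta(\delta_\rho),1\}]$ | $\delta_\rho$ | $\delta_\alpha$ |
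| (iv) | $\alpha<\rho,\ \kappa(\delta_\rho)<0,\ \beta(\delta_\rho)>1$ | $1$ | $\delta_\rho$ | $\delta_\alpha+\kappa(\delta_\rho)$ |
| (v) | $(*),\ \lambda(\delta_\rho)\ge0$ | $\beta(\delta_\rho)$ | $\delta_\rho$ | $\delta_\alpha+\beta(\delta_\rho)\kappa(\delta_\rho)$ |
| (vi) | $(*),\ \lambda(\delta_\rho)<0,\ \beta(d_o)\le1$ | $\beta(d_o)$ | $d_o$ | $\delta_\alpha-B\big(\frac1{S_X(d_o)}-\frac1\rho\big)$ |
| (vii) | $(*),\ \lambda(\delta_\rho)<0,\ \beta(d_o)>1$ | $1$ | $d_B$ | $\delta_\alpha+\kappa(d_B)$ |

Here $(*)$ stands for $\alpha<\rho$, $\kappa(\delta_\rho)<0$ and $\beta(\delta_\rho)\le1$. The original table prints $u(d_B)$ in the last entry. The function $u$ is not defined there, and equation (A.10) of that paper shows that $\kappa$ is meant.

The proof is completed in Appendix A. We first record three consequences of it.

**Remark 1** The bound of Lemma 2 is attained in every case. The last column of Table 1 can therefore be written as the single formula
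$$\mathrm{VaR}^*_\alpha=\max_{0<p\le\rho}L(p).$$
At a maximizing $p$, the factor $1/p-1/\rho$ is a Lagrange multiplier for the constraint in (1).

**Remark 2** If $B>0$, reinsurance strictly reduces VaR in Cases (iv)–(vii). Indeed, the level $p$ used in Appendix A satisfies either $p<\rho$, or $p=\rho$ and $m(p)-\delta_\alpha=\kappa(\delta_\rho)<0$. Either way $L(p)<\delta_\alpha$.

**Remark 3** If $\rho\le S_X(0)$, then $\lambda(\delta_\rho)=\rho\,\kappa(\delta_\rho)$. Hence Case (v) occurs only when $\rho>S_X(0)$, and its treaty is always a quota share. In Case (vi), the retention is determined by $E[X\mid X>d_o]=\delta_\alpha$. The ratio $S_X(d_o)/\alpha$ is then the probability equivalent level of VaR and expected shortfall of Li and Wang (2023).

**Example 1** Take $S_X(x)=e^{-x/1000}$, $\theta=0.2$ and $\alpha=0.1$. Then $\delta_\alpha=2302.6$, $m(p)=1000(1-\ln p)$ and $d_o=1302.6$.

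For $B=25$ we are in Case (vi), with $p=S_X(d_o)=0.2718$. The treaty $0.092(x-1302.6)_+$ attains $L(p)=2240.6$. For $B=500$ we are in Case (vii), with $p=S_X(d_B)=0.5$. The treaty $(x-693.1)_+$ attains $L(p)=1293.1$. Both values agree with Table 2 of Tan and Weng (2012).

**Example 2** To illustrate Case (v), take $S_X(x)=0.1e^{-x/1000}$ for $x\ge0$, with $\theta=0.2$, $\alpha=0.05$ and $B=25$. Then $\delta_\rho=0$, $\delta_\alpha=693.1$ and $E[X]=100$. The quota share $0.25x$ attains $L(p)=549.9$ at $p=E[X]/\delta_\alpha=0.1443$. This level exceeds $S_X(0)$, which is why the proof of Lemma 2 allows $Y$ to have mass at zero.

## Conclusion

The Tan–Weng solution follows from the inequality $f(m(p))\le E[f(X)]/p$ and the monotonicity of the ceded and retained losses. The seven cases differ only in the tail probability $p$ at which the resulting bound is exact. The argument relies on the convexity of the treaty and on the premium being proportional to the expected ceded loss. We make no claim for other classes of treaties or other premium principles.

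## Appendix A

### Verification of the optimal solutions

We first give conditions for equality in Lemma 2.

**Proposition A.1** *Let $0<p\le\rho$ and $0\le c\le\min\{\beta(\delta_p),1\}$. Suppose that*

(a) *$c=0$ if $m(p)>\delta_\alpha$, and $c=1$ if $m(p)<\delta_\alpha$;*

(b) *$c=\beta(\delta_p)$ if $p<\rho$.*

*Then $g(x)=c(x-\delta_p)_+$ solves (1), and the minimum equals $\delta_\alpha+c\,\kappa(\delta_p)=L(p)$.*

**Proof** The bounds on $c$ make $g$ feasible. If $c>0$, then (a) gives $\delta_p<m(p)\le\delta_\alpha$. So $g(\delta_\alpha)=c(\delta_\alpha-\delta_p)$ whether or not $c=0$. By (3) and (4),
$$\mathrm{VaR}_\alpha(T_g(X))=\delta_\alpha+c\,\kappa(\delta_p)=\big[\delta_\alpha+c\,(m(p)-\delta_\alpha)\big]-\Big(\frac1p-\frac1\rho\Big)c\,\psi(\delta_p).$$
By (a), the square bracket equals $\min\{\delta_\alpha,m(p)\}$. By (b), we may replace $c\,\psi(\delta_p)$ by $B$ in the last term. The result is $L(p)$, and Lemma 2 shows that $g$ is optimal. $\square$

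**Proof of Theorem 1** We apply Proposition A.1 with $c=c^*$ and a suitable $p$.

*Cases (i)–(iv).* Take $p=\rho$. Then (b) is vacuous and $m(p)-\delta_\alpha=\kappa(\delta_\rho)$. In Case (i) we have $\delta_\rho\ge\delta_\alpha$, so $\kappa(\delta_\rho)>0$. In all four cases, the listed $c^*$ therefore satisfies (a) and lies in the required range.

*Case (v).* Since $\kappa(\delta_\rho)<0$, we have $\delta_\rho<\delta_\alpha$. Take
$$p=\frac{\psi(\delta_\rho)}{\delta_\alpha-\delta_\rho}.$$
The conditions $\lambda(\delta_\rho)\ge0$ and $\kappa(\delta_\rho)<0$ say that $S_X(\delta_\rho)\le p<\rho$. Hence $\delta_p=\delta_\rho$ and $m(p)=\delta_\alpha$. Thus (a) is vacuous, and $c^*=\beta(\delta_\rho)\le1$ satisfies (b).

*Cases (vi) and (vii).* For any $d\ge\delta_\rho$, the level $p=S_X(d)$ satisfies
$$0<p\le\rho,\qquad\delta_p=d,\qquad m(p)=e(d):=E[X\mid X>d].$$
By Lemma B.1, the function $e$ is strictly increasing, $d_o>\delta_\rho$ and $e(d_o)=\delta_\alpha$.

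In Case (vi), take $p=S_X(d_o)$. Then $m(p)=\delta_\alpha$, so (a) is vacuous, and $c^*=\beta(d_o)\le1$ satisfies (b). The table entry is $L(p)$.

In Case (vii), we have $\psi(d_o)<B\le\psi(\delta_\rho)$. So $d_B$ exists, is unique and lies in $[\delta_\rho,d_o)$. Take $p=S_X(d_B)$. Then $m(p)=e(d_B)<\delta_\alpha$, and $c^*=1=\beta(d_B)$ satisfies both (a) and (b).

*Problem (2).* For every admissible $\mu$, we have $f_\mu\in\mathcal F$, and Tonelli's theorem gives $E[f_\mu(X)]=\int\psi\,d\mu$. By (3), the objective and constraint of (2) at $\mu$ are those of (1) at $f_\mu$. Since $f_{\mu^*}=f^*$, the measure $\mu^*$ is optimal. Having at most one atom, it is also optimal in each of Tan and Weng's discrete programmes, which restrict $\mu$ to measures supported on at most $n$ points. $\square$

## Appendix B

### Two elementary lemmas

**Proof of Lemma 1** For $0\le x<y<z$, monotonicity, convexity and the bounds on $f$ give
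$$0\le\frac{f(y)-f(x)}{y-x}\le\frac{f(z)-f(x)}{z-x}\le\frac z{z-x}.$$
Letting $z\to\infty$ shows that all slopes of $f$ lie in $[0,1]$. Hence $I(x)=x-f(x)$ is increasing and continuous.

It follows that $\Pr\{I(X)>I(\delta_\alpha)\}\le S_X(\delta_\alpha)=\alpha$. If $s<I(\delta_\alpha)$, continuity gives $x\in[0,\delta_\alpha)$ with $I(x)>s$, so that $\Pr\{I(X)>s\}\ge S_X(x)>\alpha$. Thus $\mathrm{VaR}_\alpha(I(X))=I(\delta_\alpha)$. Adding the constant premium gives (3). $\square$

**Lemma B.1** *The function $e(d)=E[X\mid X>d]$ is continuous and strictly increasing on $[0,\infty)$. If $\lambda(\delta_\rho)<0$, then $\lambda$ has a unique zero $d_o$, which satisfies $\delta_\rho<d_o<\delta_\alpha$ and $e(d_o)=\delta_\alpha$.*

**Proof** Continuity follows from $e(d)=d+\psi(d)/S_X(d)$. For $d<d'$, the number $e(d)$ is an average, with positive weights, of $E[X\mid d<X\le d']\le d'$ and $e(d')>d'$. Hence $e(d)<e(d')$.

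Finally, $\lambda(d)=S_X(d)\,(e(d)-\delta_\alpha)$. If $\lambda(\delta_\rho)<0$, then $e(\delta_\rho)<\delta_\alpha<e(\delta_\alpha)$, and the intermediate value theorem completes the proof. $\square$
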